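\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\spann}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Generic Existence of Lagrange Multipliers\\ under Fredholm Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Starting from the Fredholm setting of (A.~Uihlein and W.~Wollner 2023), we ask whether local minimizers have Lagrange multipliers when no constraint qualification is available. For infinite-dimensional controls, Sard's theorem is false. We show that, under a rank condition on the second derivative of the constraint, all local minimizers nevertheless have multipliers for almost all data, and we give a sharp bound on the size of the exceptional set. For the optimal control of phase-field fracture with arbitrary viscosity, it follows that for almost all data every local minimizer is regular, satisfies the second-order sufficient condition and attracts the stabilized SQP method quadratically.
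\end{abstract}

\section{Introduction}
State equations that may have several solutions, or none, occur in the control of eigenvalue problems, of stationary flows and of brittle fracture \cite{NWW,HehlEtAl}. Given Banach spaces $X$, $Y$ and a convex set $K\subseteq Y$, the resulting optimization problems have the form
\begin{equation}\label{P}\tag{$\mathrm{P}_p$}
\begin{aligned}
\min_{x\in X}\quad & f(x,p)\\
\text{s.t.}\quad & G(x,p)\in K,
\end{aligned}
\end{equation}
where $p$ collects data such as source terms, initial values or desired states. Most algorithms search for a Karush--Kuhn--Tucker (KKT) point. The usual guarantee that a minimizer $x$ is such a point is Robinson's constraint qualification \cite{Robinson},
\begin{equation}\label{RCQ}\tag{RCQ}
0\in\operatorname{int}\big(G(x,p)+G'_x(x,p)X-K\big),
\end{equation}
which can rarely be checked once the linearized state equation may be singular.

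The stabilized sequential quadratic programming (SQP) method \cite{Wright,Hager} converges without \eqref{RCQ}. Uihlein and Wollner \cite{UW} extended it to Hilbert spaces, asking only that $G'_x$ be a Fredholm operator. Further local results are given in \cite{Yamakawa,HangSarabi}. All of these start from a given multiplier that satisfies a second-order condition. The Fredholm property does not provide a multiplier, as the minimization of $x$ subject to $x^2=0$ shows. For the fracture problem considered in \cite{UW}, optimality conditions and SQP convergence have been obtained by assuming a constraint qualification \cite{NWW} or by taking an artificial viscosity sufficiently large \cite{HN1,HN2}.

In finite dimensions, Sard's theorem shows that the usual hypotheses hold for almost all data \cite{SR}. The argument extends to Fredholm maps \cite{Smale}, and thus to finitely many controls. With an infinite-dimensional control space, however, only the cokernel of $G'_x$ is finite-dimensional, and Sard's theorem fails even for polynomials \cite{Kupka,LRT}. Only partial substitutes are known to us. For finitely many inequalities, multipliers exist for almost all right-hand sides because the value function is monotone \cite{Clarke}. For equations, they exist if certain second derivatives of $G$ are sufficiently indefinite \cite{Arutyunov}. For sub-Riemannian geodesics, they exist for a dense set of end points \cite{RT,Agrachev}, and for almost all end points under a restriction on the abnormal multipliers \cite{Rifford}.

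We prove that the conclusion needed in optimization survives the failure of Sard's theorem. Suppose that the cokernel of $G'_x$ has finite dimension and that the second derivative of $G$ has sufficiently large rank in the degenerate directions, with no condition on its sign. Then, for almost every $p$, \emph{every} local minimizer of \eqref{P} has a multiplier (Theorem~\ref{thm:main}). The set $K$ is an arbitrary closed convex set. For the cones admitted in \cite{UW}, the exceptional data have, along lines, dimension at most $1/2$. This number is optimal, and the rank condition cannot be omitted.

For the fracture problem, we verify the rank condition at all feasible points by unique continuation. Consequently, for any positive viscosity and almost all initial phase fields and targets, each local minimizer satisfies \eqref{RCQ} and the second-order sufficient condition, and the stabilized SQP method converges quadratically to it. Zero viscosity is covered if a volume force is varied instead (Theorem~\ref{thm:fracture}). For a particular volume force, the global minimizer has no multiplier (Proposition~\ref{prop:failure}).

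Two ingredients are taken from earlier work. That a map which is 2-regular \cite{Avakov} in a kernel direction covers a cone of right-hand sides is shown in \cite{IKS}. The combination of second-order openness with one-dimensional arguments for the value function appears in \cite{Rifford}. Our main observation is that, in the absence of a multiplier, the cone can be chosen so that the optimal value decreases along it with infinite slope.

\subsection*{Structure of the paper}
Section~\ref{sec:assum} fixes the assumptions and the notions of smallness. In Section~\ref{sec:pert}, we perturb a problem that lacks a multiplier. The main result is proved in Section~\ref{sec:main}, and its sharpness in Section~\ref{sec:sharp}. Section~\ref{sec:simple} contains an example with control constraints, and Section~\ref{sec:fracture} treats brittle fracture.

\section{Assumptions and notation}\label{sec:assum}
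We write $\mathcal N(A)$, $\mathcal R(A)$ and $A^*$ for the kernel, range and adjoint of a bounded linear operator $A$. The rank of a symmetric bilinear form $Q$ is the codimension of $\{d: Q(d,\cdot)=0\}$. A cone is \emph{finitely spanned} if it consists of the nonnegative combinations of finitely many vectors; this includes $K=\{0\}$. The value of the constant $c$ may change from line to line.

\begin{assumption}\
\begin{enumerate}[label=\textnormal{(A\arabic*)}]
\item\label{A1} $X$, $Y$ and $P$ are real Banach spaces, $X$ and $P$ are separable, and $\mathcal P\subseteq P$ is open.
\item\label{A2} $K\subseteq Y$ is closed and convex.
\item\label{A3} $f\colon X\times\mathcal P\to\R$ and $G\colon X\times\mathcal P\to Y$ have locally Lipschitz continuous second Fr\'echet derivatives.
\end{enumerate}
\end{assumption}

Let $(x,p)$ be a feasible pair. Derivatives without arguments are evaluated there. We set
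\[
T:=\{t(y-G(x,p)) : t\ge0,\ y\in K\},\qquad N:=\mathcal N(G'_x).
\]
A \emph{multiplier} is an element $\lambda\in Y^*$ with $f'_x+(G'_x)^*\lambda=0$ and $\lambda\le0$ on $T$. Moreover, let
\[
\Lambda_0:=\{\lambda\in Y^* : (G'_x)^*\lambda=0,\ \lambda=0\text{ on }T\}.
\]

\begin{assumption}\
\begin{enumerate}[label=\textnormal{(A\arabic*)},start=4]
\item\label{A4} $\mathcal R(G'_x)$ is closed and has finite codimension, and $\mathcal R(G'_x)+\mathcal R(G'_p)=Y$.
\item\label{A5} For each $\lambda\in\Lambda_0\setminus\{0\}$, the form $\langle\lambda,G''_{xx}[\cdot,\cdot]\rangle$ on $N$ has rank at least $\dim\Lambda_0$.
\end{enumerate}
\end{assumption}

\begin{remark}
The second part of \ref{A4} is automatic if $P=Y$ and $G(x,p)=h(x)-p$. Condition \eqref{RCQ} implies $\Lambda_0=\{0\}$, in which case \ref{A5} is void. But \ref{A5} is much weaker. It holds, for instance, for the constraint $\|x\|^2=p$ in a Hilbert space at $p=0$.
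\end{remark}

For $K=\{0\}$, let $\mathcal L(x,\lambda,p):=f(x,p)+\langle\lambda,G(x,p)\rangle$ and $\mathcal F:=(\mathcal L'_x,G)$. The zeros of $\mathcal F$ are the KKT points. The next assumption is used only for the statements on second-order conditions and on the SQP method.

\begin{assumption}\
\begin{enumerate}[label=\textnormal{(A\arabic*)},start=6]
\item\label{A6} $K=\{0\}$ and $Y^*$ is separable. At each zero of $\mathcal F$, the derivative $\mathcal F'_{(x,\lambda)}$ is Fredholm of index zero and $\mathcal F'_{(x,\lambda,p)}$ is surjective.
\end{enumerate}
\end{assumption}

\begin{definition}
A subset of $P$ is \emph{Gaussian null} if it is a null set for every Gaussian measure with support $P$. It is \emph{thin} if it is covered by countably many closed sets $E$, each with the following property: for all $w$ in some open ball and all $p\in P$, the set $\{t\in\R : p+tw\in E\}$ has Hausdorff dimension at most $1/2$.
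\end{definition}

``Almost all'' refers to the complement of a Gaussian null set. In finite dimensions, these are the Lebesgue null sets. Thin sets are meager.

\begin{remark}\label{rem:slices}
A Gaussian measure $\mu$ with support $P$ has a dense Cameron--Martin space $H_\mu$, and translations by its elements preserve null sets \cite{Bogachev}. Let $P_0\subseteq H_\mu$ be a finite-dimensional subspace, and let $E$ be a Borel set that meets each translate of $P_0$ in a Lebesgue null set. Fubini's theorem gives $\int_{P_0}\mu(E-w)\,dw=0$, hence $\mu(E)=0$.
\end{remark}

\section{The perturbed problem}\label{sec:pert}
For $U\subseteq X$, we consider the localized value function
\[
\Phi_U(p):=\inf\{f(x,p) : x\in U,\ G(x,p)\in K\}\in[-\infty,\infty],
\]
with $\Phi_U:=\infty$ outside $\mathcal P$. No regularity of $\Phi_U$ will be needed. We begin with two elementary facts.

\begin{lemma}\label{lem:descent}
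Assume \ref{A1}--\ref{A4} at a feasible pair without a multiplier. Then, for all $n,\varepsilon>0$, there is $(\hat v,\hat k)\in X\times T$ with
\[
f'_x\hat v=-n,\qquad \|G'_x\hat v-\hat k\|\le\varepsilon.
\]
If $K$ is a finitely spanned cone, there is $v_*\in X$ with
\begin{equation}\label{eq:exact}
f'_xv_*<0,\qquad G'_xv_*\in T.
\end{equation}
\end{lemma}
\begin{proof}
If the first claim fails, homogeneity gives $f'_xv\ge-c\|G'_xv-k\|$ on $X\times T$, with $c=n/\varepsilon$. The function
\[
\nu(y):=\inf\{f'_xv+c\|G'_xv-k+y\| : (v,k)\in X\times T\}
\]
is then sublinear with $|\nu(y)|\le c\|y\|$. The Hahn--Banach theorem yields $\lambda\in Y^*$ with $\lambda\le\nu$. Taking $y=k-G'_xv$, we get $\langle\lambda,k-G'_xv\rangle\le f'_xv$ on $X\times T$. Thus $\lambda$ is a multiplier, a contradiction.

If $K$ is finitely spanned, so is $T$. The cone $\{(f'_xv,G'_xv-k) : (v,k)\in X\times T\}$ is the sum of a closed subspace of finite codimension and a finitely spanned cone. It is therefore closed, and by the first claim it contains $(-1,0)$.
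\end{proof}

\begin{lemma}\label{lem:algebra}
Let $N$ be a vector space, $\dim Z=m<\infty$, and let $Q\colon N\times N\to Z$ be symmetric and bilinear. If $\lambda\circ Q$ has rank at least $m$ for every $\lambda\in Z^*\setminus\{0\}$, then $Q(d_0,\cdot)$ is surjective for some $d_0\in N$.
\end{lemma}
\begin{proof}
Choose $d_0$ such that the rank $r$ of $Q(d_0,\cdot)$ is maximal, and let $Q(d_0,e_1),\dots,Q(d_0,e_r)$ be a basis of its range $Z_0$. Let $Q(d_0,e)=0$ and $d\in N$. If $Q(d,e)\notin Z_0$, then $Q(d_0+td,\cdot)$ maps $e_1,\dots,e_r,e$ to independent vectors for small $t\ne0$, which contradicts maximality. Hence $Q(d,e)\in Z_0$. For any $\lambda$ that annihilates $Z_0$, the form $\lambda\circ Q$ therefore has rank at most $r$. This forces $r=m$.
\end{proof}

The central step is the following estimate.

\begin{lemma}\label{lem:steep}
Assume \ref{A1}--\ref{A5} at a feasible pair $(x,p)$ without a multiplier. Then there is an open ball $B\subseteq P$ with the following property. For every neighborhood $U$ of $x$ and every $n>0$, there is $t_0>0$ such that
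\begin{equation}\label{eq:steep}
\Phi_U(p+tw)\le f(x,p)-nt\qquad\text{for all }w\in B,\ 0<t<t_0.
\end{equation}
If $K$ is a finitely spanned cone, $nt$ can be replaced by $c\sqrt t$ with some $c>0$.
\end{lemma}
\begin{proof}
\emph{Part 1: Choice of a direction.}
The space $Y_0:=\mathcal R(G'_x)+\spann T$ is closed and has finite codimension, and $\Lambda_0$ is the dual of $Y/Y_0$. Pick $k_1,\dots,k_r\in T$ with $Y_0=\mathcal R(G'_x)+\spann\{k_1,\dots,k_r\}$. By \ref{A5} and Lemma~\ref{lem:algebra}, the identity
\begin{equation}\label{eq:tworeg}
Y_0+G''_{xx}[d,N]=Y
\end{equation}
holds for some $d=d_0\in N$. We distinguish two cases.
\begin{enumerate}[label=(\alph*)]
\item Some $v_*$ satisfies \eqref{eq:exact}. Then \eqref{eq:tworeg} holds for $d=v_*+\theta d_0$ with all but finitely many $\theta\in\R$, since a suitable maximal minor is a nonzero polynomial in $\theta$. We take $\theta$ so small that $f'_xd<0$.
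\item No such $v_*$ exists. Then $f'_x$ vanishes on $N$, and we take $d=d_0$.
\end{enumerate}
In both cases $G'_xd\in T$. By Lemma~\ref{lem:descent}, finitely spanned cones lead to case (a).

\emph{Part 2: The limit equation.}
For $\omega=(e,v,\sigma)\in N\times X\times\R^r$, set
\[
\Psi(\omega):=\tfrac12G''_{xx}[d+e,d+e]+G'_xv-\sum_{i}\sigma_ik_i .
\]
By \ref{A4}, there are $\omega_0=(0,v_0,(1,\dots,1))$ and $w_0\in P$ with $\Psi(\omega_0)+G'_pw_0=0$. By \eqref{eq:tworeg}, $\Psi'(\omega_0)$ is surjective. Let $\mathcal B$ be a ball around $\omega_0$ of radius less than one. In case (a), choose it so small that $f'_x(d+e)\le\frac12f'_xd$ on $\mathcal B$. By Graves' theorem \cite{DR}, there is $\varepsilon>0$ such that every map within distance $3\varepsilon$ of $\Psi+G'_pw_0$ in $C^1(\mathcal B;Y)$ has a zero in $\mathcal B$. Let $B$ be an open ball around $w_0$ on which $\|G'_p(w-w_0)\|\le\varepsilon$.

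\emph{Part 3: Feasible points.}
Fix $(\hat v,\hat k)\in X\times T$ with $\|G'_x\hat v-\hat k\|\le\varepsilon$. For $\tau>0$ and $\omega\in\mathcal B$, define
\begin{align*}
x_\tau(\omega)&:=x+\tau(d+e)+\tau^2(v+\hat v),\\
y_\tau(\omega)&:=G(x,p)+\tau G'_xd+\tau^2\Big(\hat k+\sum_i\sigma_ik_i\Big).
\end{align*}
Since $K$ is convex and $0<\sigma_i<2$, we have $y_\tau(\mathcal B)\subseteq K$ for small $\tau$. Taylor's formula and $G'_xe=0$ give
\[
\tau^{-2}\big(G(x_\tau(\cdot),p+\tau^2w)-y_\tau(\cdot)\big)\to\Psi+G'_pw+G'_x\hat v-\hat k\qquad(\tau\to0),
\]
uniformly in $w\in B$. The convergence holds in $C^1(\mathcal B;Y)$. Indeed, the derivative with respect to $e$ is the restriction to $N$ of $\tau^{-1}(G'_x(x_\tau,p+\tau^2w)-G'_x(x,p))$, which tends to $G''_{xx}[d+e,\cdot]$, and the other derivatives converge by continuity. Hence, for all small $\tau$ and all $w\in B$, there is $\omega\in\mathcal B$ such that $x_\tau(\omega)$ lies in $U$ and is feasible for the parameter $p+\tau^2w$. Its cost satisfies
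\[
f(x_\tau(\omega),p+\tau^2w)\le f(x,p)+\tau f'_x(d+e)+\tau^2\big(f'_x\hat v+c_1\big)+o(\tau^2),
\]
uniformly in $\omega$ and $w$, where $c_1$ does not depend on $(\hat v,\hat k)$.

Put $t=\tau^2$. In case (a), the choice $(\hat v,\hat k)=0$ yields a decrease by $c\sqrt t$, which also implies \eqref{eq:steep}. In case (b), the term of order $\tau$ vanishes, and Lemma~\ref{lem:descent} allows us to take $f'_x\hat v\le-n-c_1-1$.
\end{proof}

\section{The generic multiplier rule}\label{sec:main}
For $K=\{0\}$ and fixed $p$, a step of the stabilized SQP method solves
\begin{equation}\label{eq:ssqp}
\begin{aligned}
\mathcal L'_x(x_k,\lambda_{k+1})+\mathcal L''_{xx}(x_k,\lambda_k)(x_{k+1}-x_k)&=0,\\
G(x_k)+G'_x(x_k)(x_{k+1}-x_k)-\rho_k\mathfrak R(\lambda_{k+1}-\lambda_k)&=0.
\end{aligned}
\end{equation}
Here $\mathfrak R\colon Y^*\to Y$ is a bounded linear operator, the Riesz map in \cite{UW}, and $0\le\rho_k\le c\|\mathcal F(x_k,\lambda_k,p)\|$. We can now state the main result.

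\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A3}, and let \ref{A4} and \ref{A5} hold whenever $p\in\mathcal P$ and $x$ is a local minimizer of \eqref{P}. Let $\mathcal E$ be the set of all $p\in\mathcal P$ for which some local minimizer has no multiplier.
\begin{enumerate}[label=\textnormal{(T\arabic*)}]
\item\label{T1} $\mathcal E$ is Gaussian null.
\item\label{T2} If $K$ is a finitely spanned cone, then $\mathcal E$ is thin.
\item\label{T3} Assume \ref{A6} in addition. For all $p\in\mathcal P$ outside a meager Gaussian null set, every local minimizer $x$ satisfies \eqref{RCQ}, has a unique multiplier $\lambda$, and fulfills
\begin{equation}\label{SOSC}\tag{SOSC}
\mathcal L''_{xx}(x,\lambda,p)[d,d]\ge c\|d\|^2\qquad\text{for all }d\in N
\end{equation}
with some $c>0$. The iteration \eqref{eq:ssqp} converges locally quadratically to $(x,\lambda)$.
\end{enumerate}
\end{theorem}
\begin{proof}
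Fix countable bases of the topologies of $X$ and $P$, the latter consisting of balls. If $p\in\mathcal E$ and $x$ is a local minimizer without a multiplier, then $\Phi_U(p)=f(x,p)$ for some basic set $U\ni x$. We may shrink the ball of Lemma~\ref{lem:steep} to a basic ball $B$ with $0\notin B$. It thus suffices to treat the parameters belonging to one pair $(U,B)$. Write $\Phi=\Phi_U$.

\emph{Part 1: Proof of \ref{T1}.}
For $k,n,j\in\mathbb N$, let $E^k_{n,j}$ be the set of all $p$ such that $|\Phi(p)|\le k$ and, for all $w\in B$,
\begin{align*}
\Phi(p+tw)&\le\Phi(p)&&\text{for }0<t<1/k,\\
\Phi(p+tw)&\le\Phi(p)-nt&&\text{for }0<t<1/j.
\end{align*}
By Lemma~\ref{lem:steep}, each parameter under consideration lies in one of the Borel sets $E^k:=\bigcap_n\bigcup_j\cl E^k_{n,j}$. Fix $w\in B$, $\bar p\in P$ and a compact interval $I$ of length less than $1/k$, and consider the compact set
\[
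S:=\{t\in I : \bar p+tw\in\cl E^k_{n,j}\}.
\]
Divide $I$ into closed intervals of length less than $1/j$. Let $t_0<\dots<t_L$ list the smallest and the largest point of $S$ in each of them. Since $B$ is open, we can choose $p_l\in E^k_{n,j}$ so close to $\bar p+t_lw$ that
\[
\frac{p_l-p_{l-1}}{t_l-t_{l-1}}\in B\qquad\text{for }l=1,\dots,L.
\]
The numbers $\Phi(p_l)\in[-k,k]$ are then nonincreasing. They drop by at least $n(t_l-t_{l-1})$ whenever $t_l-t_{l-1}<1/j$. The intervals $[t_{l-1},t_l]$ of this kind cover $S$ up to finitely many points, so $|S|\le2k/n$.

The sets $E^k_{n,j}$ increase with $j$, and $n$ is arbitrary. Hence $E^k$ meets every line of direction $w$ in a null set. Given a Gaussian measure $\mu$, we choose $w\in B\cap H_\mu$ and apply Remark~\ref{rem:slices}.

\emph{Part 2: Proof of \ref{T2}.}
Now let $E^k$ be the set of all $p$ with $|\Phi(p)|\le k$ and
\[
\Phi(p+tw)\le\Phi(p)-\sqrt t/k\qquad\text{for all }w\in B,\ 0<t<1/k.
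\]
By Lemma~\ref{lem:steep}, these sets cover the parameters under consideration. The construction of Part 1, applied to $\cl E^k$ and to an arbitrarily fine division of $I$, gives
\[
\sum_l\sqrt{t_l-t_{l-1}}\le2k^2.
\]
Thus $S$ has finite Hausdorff measure of dimension $1/2$.

\emph{Part 3: Degenerate KKT points.}
This step is the usual transversality argument \cite{Smale}. Assume \ref{A6}, write $z=(x,\lambda)$, and fix a Gaussian measure $\mu$ and a zero $(z_0,p_0)$ of $\mathcal F$. Since $H_\mu$ is dense, there is a finite-dimensional subspace $\{0\}\neq P_0\subseteq H_\mu$ such that $(\mathcal F'_z,\mathcal F'_p|_{P_0})$ is surjective at $(z_0,p_0)$. Let $\Pi$ be a projection onto the kernel of $\mathcal F'_z(z_0,p_0)$. On a neighborhood of a small closed ball $\mathcal U$ around $(z_0,p_0)$, surjectivity and the Fredholm index persist, and
\begin{equation}\label{eq:proper}
\|z-z'\|\le c\big(\|\mathcal F(z,p)-\mathcal F(z',p')\|+\|p-p'\|+\|\Pi(z-z')\|\big).
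\end{equation}
Let $E$ be the set of all $p$ for which $\mathcal F$ has a zero $(z,p)\in\mathcal U$ with singular $\mathcal F'_z$. It is closed by \eqref{eq:proper}, since $\Pi$ has finite rank. For each $\bar p$, the solutions $(z,w)$ of $\mathcal F(z,\bar p+w)=0$ with $w\in P_0$ form, in this neighborhood, a $C^1$ manifold of dimension $\dim P_0$. Its projection onto $P_0$ is critical exactly where $\mathcal F'_z$ is singular. By Sard's theorem, $E\cap(\bar p+P_0)$ is a null set. So $E$ is nowhere dense, and $\mu(E)=0$ by Remark~\ref{rem:slices}. Countably many balls $\mathcal U$ cover the zeros of $\mathcal F$.

\emph{Part 4: Proof of \ref{T3}.}
By Parts 1--3, for $p$ outside a meager Gaussian null set, every local minimizer has a multiplier at which $\mathcal F'_z$ is invertible. In particular, $G'_x$ is surjective, which gives \eqref{RCQ} and the uniqueness of $\lambda$. The second-order necessary condition now shows that $Q:=\mathcal L''_{xx}$ is nonnegative on $N$. For $d\in N$, the Hahn--Banach and closed range theorems provide $\lambda'$ with $\|Qd+(G'_x)^*\lambda'\|=\|Qd\|_{N^*}$. Invertibility of $\mathcal F'_z$ and the Cauchy--Schwarz inequality for $Q$ yield
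\[
\|d\|^2\le c\|Qd\|_{N^*}^2\le c\,Q[d,d].
\]
Finally, \eqref{eq:ssqp} is Newton's method for $\mathcal F=0$, with the derivative perturbed by an operator of norm $O(\rho_k)=O(\|z_k-z\|)$. Hence $\|z_{k+1}-z\|\le c\|z_k-z\|^2$ near $z$.
\end{proof}

\section{Sharpness}\label{sec:sharp}
We first show that the dimension $1/2$ in \ref{T2} cannot be lowered. The construction refines Kupka's example \cite{Kupka}. For a polynomial in finitely many variables, the set $\mathcal E$ below would be finite.

\begin{proposition}
For each $d<1/2$, there are a continuous polynomial $h$ of degree six on $\R\times\ell^2$ and a linear $f$ such that Theorem~\ref{thm:main} applies to the constraint $h=p$, and $\mathcal E\subseteq\R$ has Hausdorff dimension larger than $d$.
\end{proposition}
\begin{proof}
Let $0<\rho<1/2$, $\vartheta:=(1-2\rho)/(1-\rho)$ and $\pi(t):=3t^2-2t^3$. For $x\in\ell^2$, put $t_i:=ix_i$ and
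\[
\xi(x):=\sum_{i\ge1}\rho^i\pi(t_i),\quad
\zeta(x):=\frac{\vartheta^2}{2}\sum_{i\ge1}\rho^{2i}\pi(t_i),\quad
D(x):=\sum_{i\ge1}\rho^it_i^2(1-t_i)^2 .
\]
We take $f(s,x):=s$ and $h(s,x):=(s-\xi(x))^2-\zeta(x)+24D(x)$. Since $\partial_s^2h=2$, \ref{A5} holds everywhere.

Let $\mathcal C:=\{x : t_i\in\{0,1\}\text{ for all }i\}$ and $\bar x\in\mathcal C$. The point $(\xi(\bar x),\bar x)$ is feasible for $p=-\zeta(\bar x)$. It has no multiplier, because $h'$ vanishes there. To see that it is a global minimizer, we show that $h(s,x)>p$ whenever $s<\xi(\bar x)$.

Round each $t_i$ to a nearest element $\hat t_i$ of $\{0,1\}$, which defines $\hat x\in\mathcal C$. From $|\pi(t)-\pi(\hat t)|\le8t^2(1-t)^2$, we get
\[
|\xi(x)-\xi(\hat x)|\le8D(x),\qquad|\zeta(x)-\zeta(\hat x)|\le4D(x).
\]
If $\hat x\le\bar x$ lexicographically, then
\[
h(s,x)-p\ge(s-\xi(x))^2+20D(x)+\big(\zeta(\bar x)-\zeta(\hat x)\big).
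\]
The three terms are nonnegative, and they all vanish only at $(\xi(\bar x),\bar x)$. Otherwise, let $i$ be the first index at which $\hat x$ and $\bar x$ differ, and put $a:=\vartheta\rho^i\le1$. Then $\xi(\hat x)-\xi(\bar x)\ge a$ and $\zeta(\hat x)-\zeta(\bar x)\le\frac23a^2$. Hence $(s-\xi(x))^2\ge a^2-16D(x)$, and $h(s,x)-p\ge a^2/3$.

Thus $\mathcal E$ contains the Cantor set $-\zeta(\mathcal C)$. Its dimension $\log2/\log\rho^{-2}$ tends to $1/2$ as $\rho\to1/2$.
\end{proof}

Without \ref{A5}, the theorem is false. The following map is a variant of a construction by Bates \cite{Bates}.

\begin{proposition}
There is $h\in C^\infty(\ell^2;\R^2)$ such that, for almost every $p\in[0,1]^2$, the equation $h(x)=p$ has exactly one solution, and $h'$ vanishes there. For a nonzero linear objective, this minimizer has no multiplier.
\end{proposition}
\begin{proof}
For $k\ge0$, divide $S_0:=[0,1]^2$ into squares $S$ of side $2^{-k^2}$, with centers $c_S$. Let $S'$ be the square of generation $k-1$ containing $S$. Choose orthonormal vectors $e_S$, and put $x_{S_0}:=0$ and $x_S:=x_{S'}+8^{-k}e_S$. The balls $B_S$ with center $x_S$ and radius $8^{-k}/2$ are disjoint within each generation, and $B_S$ lies in the concentric half of $B_{S'}$. Let $\chi_S$ be a rescaled smooth bump function with values in $[0,1]$, supported in $B_S$ and equal to one on the concentric half. Define
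\[
h:=c_{S_0}+\sum_{S\ne S_0}(c_S-c_{S'})\chi_S .
\]
Generation $k$ contributes at most $c_n8^{kn}2^{-(k-1)^2}$ to the $C^n$ norm, so $h$ is smooth. If $x$ lies in only finitely many balls, $h(x)$ lies on one of the segments $[c_{S'},c_S]$. Otherwise, $x$ is the unique point in an infinite nested sequence of balls, $h(x)$ is the common point of the corresponding squares, and $h'(x)=0$. The claim follows for every $p$ that avoids these segments and the edges of all squares.
\end{proof}

\section{A simple example}\label{sec:simple}
We modify the example in \cite[Section~6]{UW} by adding a source term and allowing a distributed coefficient. Let $\Omega\subseteq\R^n$, $n\le3$, be a bounded $C^2$ domain, and let $q_a<q_b$ be real numbers of arbitrary sign. Consider
\begin{equation}\label{eq:simple}
\begin{aligned}
\min\quad&\tfrac12\|u-u_d\|_{L^2}^2+\tfrac\alpha2\|q-q_d\|_{L^2}^2\\
\text{s.t.}\quad&-\Delta u+qu=p\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad q_a\le q\le q_b .
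\end{aligned}
\end{equation}

\begin{proposition}
For almost every $p\in L^2(\Omega)$, all local minimizers of \eqref{eq:simple} are KKT points.
\end{proposition}
\begin{proof}
Take $X=(H^2\cap H^1_0)\times L^2$, $Y=L^2\times L^2$, $\mathcal P=L^2\setminus\{0\}$ and
\[
G(u,q,p)=(-\Delta u+qu-p,\ q),\qquad K=\{0\}\times\{q : q_a\le q\le q_b\}.
\]
Since $-\Delta+q$ is Fredholm, \ref{A1}--\ref{A4} hold. An element $(\lambda_1,\lambda_2)\in\Lambda_0$ satisfies $\lambda_2=0$, $\lambda_1u=0$ and $-\Delta\lambda_1+q\lambda_1=0$. A nontrivial solution of the last equation is nonzero almost everywhere \cite{FG}. This would give $u=0$ and $p=0$. Hence $\Lambda_0=\{0\}$, and \ref{T1} applies.
\end{proof}

\section{Optimal control for brittle fracture}\label{sec:fracture}
We turn to the model of \cite{NWW,HN1} in the form of \cite[Section~7]{UW}. Let $\Omega\subseteq\R^2$ be a bounded Lipschitz domain. Its boundary consists of a closed part $\Gamma_D$ of positive length and the complement $\Gamma_N$, where $\Omega\cup\Gamma_N$ is regular in the sense of \cite{Groeger}. We assume that $\Gamma_N$ contains a smooth arc, however short, and that the material is isotropic:
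\[
\C e=2\mu_1e+\mu_2\operatorname{tr}(e)I,\qquad\mu_1>0,\ \mu_2\ge0 .
\]
Let $e(u)$ be the symmetric gradient and $(\cdot,\cdot)$ the $L^2$ pairing. For $G_c,\varepsilon,\alpha,\gamma>0$, $\kappa\in(0,1)$ and a viscosity $\eta\ge0$, put
\[
g(t):=(1-\kappa)t^2+\kappa,\quad\beta(t):=\gamma\max\{0,t\}^3+\eta t,\quad W(u):=\C e(u):e(u).
\]

\begin{definition}
Given $0\le\varphi^0\le1$, targets $u_d^i\in L^2(\Omega;\R^2)$ and volume forces $b^i\in L^\infty(\Omega;\R^2)$, the fracture control problem is to minimize
\[
\frac12\sum_{i=1}^M\|u^i-u_d^i\|_{L^2(\Omega)}^2+\frac\alpha2\sum_{i=1}^M\|q^i\|_{L^2(\Gamma_N)}^2
\]
over boundary forces $q^i$, displacements $u^i$ and phase fields $\varphi^i$, subject to
\begin{align}
\big(g(\varphi^i)\C e(u^i),e(z)\big)&=(q^i,z)_{\Gamma_N}+(b^i,z),\label{eq:elast}\\
G_c\varepsilon(\nabla\varphi^i,\nabla\psi)+\big(\tfrac12g'(\varphi^i)W(u^i)+\beta(\varphi^i-\varphi^{i-1}),\psi\big)&=\tfrac{G_c}{\varepsilon}(1-\varphi^i,\psi)\label{eq:phase}
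\end{align}
for $i=1,\dots,M$ and all test functions $(z,\psi)$. Both $u^i$ and $z$ vanish on $\Gamma_D$.
\end{definition}

The problem in \cite{UW} is the case $b=0$. Let $\mathcal D$ be a separable Banach space that is continuously embedded in $L^\infty(\Omega)$ and dense in $L^2(\Omega)$, such as $C^1(\overline\Omega)$. We consider two choices of the parameter:
\begin{enumerate}[label=(\Roman*)]
\item\label{caseI} $\eta>0$, $b$ is fixed, and the parameter is $\varphi^0\in\mathcal D$ with $0<\operatorname{ess\,inf}\varphi^0$ and $\operatorname{ess\,sup}\varphi^0<1$.
\item\label{caseII} $\eta\ge0$, $\varphi^0$ is fixed, and the parameter is $b\in\mathcal D^{2M}$.
\end{enumerate}

Let $V_s:=W^{1,s}_D(\Omega;\R^2)\times W^{1,s}(\Omega)$. By \cite{Groeger,HMW}, there is $s\in(2,4)$ such that $(-\Div a\,\C e(\cdot),\,-\Delta+1)$ is an isomorphism from $V_s$ onto $V_{s'}^*$, uniformly for measurable $a$ with $\kappa\le a\le1$. We use
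\[
X:=\big(L^2(\Gamma_N;\R^2)\times V_s\big)^M,\qquad Y:=(V_{s'}^*)^M,\qquad K:=\{0\}.
\]
The embedding $W^{1,s}\subseteq C(\overline\Omega)$ is compact, and so are the embeddings of $L^{s/2}(\Omega)$ and $L^2(\Gamma_N)$ into $(W^{1,s'})^*$. In particular, \ref{A1}--\ref{A3} hold. Testing \eqref{eq:phase} with $\min\{\varphi^i,0\}$ and $\max\{\varphi^i-1,0\}$ shows that $0\le\varphi^i\le1$. All weak solutions therefore lie in $X$.

At a feasible point, set $\beta'_i:=\beta'(\varphi^i-\varphi^{i-1})\ge\eta$ and $c_i:=\frac12g''W(u^i)+G_c/\varepsilon+\beta_i'$. Define $A_i\colon V_s\to V_{s'}^*$ by the symmetric form
\begin{align*}
\langle A_i(v,\chi),(z,\psi)\rangle:={}&\big(g\C e(v),e(z)\big)+\big(g'\C e(u^i),\,\chi e(z)+\psi e(v)\big)\\
&+G_c\varepsilon(\nabla\chi,\nabla\psi)+(c_i\chi,\psi),
\end{align*}
with $g$ and $g'$ evaluated at $\varphi^i$. For $d=(r^i,v^i,\chi^i)_i\in X$ and $\chi^0:=0$, we have
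\begin{equation}\label{eq:lin}
(G'_xd)_i=A_i(v^i,\chi^i)-(r^i,\beta_i'\chi^{i-1}).
\end{equation}
For $\lambda=(z^i,\psi^i)_i\in Y^*$, the equation $(G'_x)^*\lambda=0$ reads
\begin{equation}\label{eq:adj}
z^i=0\text{ on }\Gamma_N,\qquad A_i^*(z^i,\psi^i)=(0,\beta'_{i+1}\psi^{i+1}),
\end{equation}
where the last right-hand side is zero for $i=M$.

\begin{lemma}\label{lem:A4}
In both cases, \ref{A4} holds at all feasible pairs. If $u_d$ is added to the parameter, \ref{A6} holds as well.
\end{lemma}
\begin{proof}
By the compact embeddings, $A_i$ is a compact perturbation of an isomorphism; compare \cite{NWW}. The derivative $A$ of $G$ with respect to all states is block triangular, hence Fredholm of index zero.

Let $\lambda$ satisfy \eqref{eq:adj} and annihilate $\mathcal R(G'_p)$. In case \ref{caseI}, $\beta_1'\psi^1=0$, so $\psi^1=0$. The first component of the second equation in \eqref{eq:adj} then gives $z^1=0$, and its second component gives $\psi^2=0$. By induction, $\lambda=0$. In case \ref{caseII}, all $z^i$ vanish. The operator $-G_c\varepsilon\Delta+c_i$ is injective on $W^{1,s}$ and has index zero, so its adjoint is injective. Backward induction gives $\psi^i=0$. This proves \ref{A4}.

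Up to compact terms, $\mathcal F'_{(x,\lambda)}$ is block triangular with diagonal blocks $\alpha I$, $A$ and $A^*$. It is therefore Fredholm of index zero. Let $(d,\lambda')\in X\times Y^*$ annihilate the range of $\mathcal F'_{(x,\lambda,p)}$. Varying $\lambda$ gives $G'_xd=0$, and varying $u_d$ gives $v^i=0$ for all $i$. From \eqref{eq:lin}, we obtain successively $\chi^i=0$ and $r^i=0$. Thus $d=0$, and $\lambda'=0$ follows from \ref{A4}.
\end{proof}

For \ref{A5}, we need unique continuation from the boundary. Since the controls are only square integrable, the coefficients of the linearized system may be unbounded there. Let $Lz:=\Div\C e(z)$.

\begin{lemma}\label{lem:ucp}
Let $\Gamma$ be a smooth curve through $x_0$, let $\omega$ be the part of a small disc around $x_0$ on one side of $\Gamma$, and let $\delta$ be the distance to $\Gamma$. Suppose that $z\in H^2(\omega;\R^2)$ and $\psi\in H^2(\omega)$ vanish on $\Gamma$ together with their gradients, and that
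\begin{equation}\label{eq:ineq}
\begin{aligned}
|Lz|&\le c\big(|\nabla z|+\delta^{-1/2}(|\nabla\psi|+|\psi|)\big),\\
|\Delta\psi|&\le c\big(\delta^{-1/2}|\nabla z|+\delta^{-1}|\psi|\big).
\end{aligned}
\end{equation}
Then $z$ and $\psi$ vanish near $x_0$.
\end{lemma}
\begin{proof}
Choose coordinates with $x_0=0$ in which $\omega$ is locally given by $y:=x_2-a(x_1)>0$, with $a(0)=a'(0)=0$. For a fixed large $c_0$, the function $\varrho:=y-c_0y^2$ is superharmonic near $0$ and comparable to $\delta$, and $|\nabla\varrho|\ge1/2$ there. Let $\Lambda$ be large and
\[
\ell:=-y-x_1^2+\Lambda y^2 .
\]
For small $r=r(\Lambda)$, we have $|\nabla\ell|\le2$ and $\Delta\ell\ge\Lambda$ on $\omega_r:=\omega\cap\{|x|<r\}$, and $\ell<0$ on $\overline{\omega_r}\setminus\{0\}$. For $\tau\ge\Lambda$, put
\[
\|h\|_\tau:=\|e^{\tau\ell}h\|_{L^2(\omega_r)},\qquad
m^2:=2\tau\Delta\ell+|\nabla\varrho|^2/\varrho^2,\qquad m_0:=\sqrt{\tau\Lambda}.
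\]
Below, $c$ is independent of $\Lambda$, $r$ and $\tau$. Note that $m\ge m_0$, $\delta^{-1}\le cm$ and $\delta^{-1/2}\le cm/\sqrt{m_0}$.

\emph{Part 1: Weighted estimates.}
Let $D:=\partial_1+\mathrm i\partial_2$. For a smooth real function $\Theta$, the operator $J:=e^\Theta De^{-\Theta}$ satisfies $J^*J-JJ^*=2\Delta\Theta$. This gives the classical inequality
\[
\int|Dh|^2e^{2\Theta}\ge2\int\Delta\Theta\,|h|^2e^{2\Theta}\qquad\text{for complex }h\in C_c^\infty(\omega_r).
\]
Using the twist of \cite{DF}, we apply it to $\varrho^{1/2}h$ and $\Theta=\tau\ell-\frac12\log\varrho$. Since $2\Delta\Theta\ge m^2$, we get $\|mh\|_\tau\le\|Dh\|_\tau+\frac12\|mh\|_\tau$. By density,
\begin{equation}\label{eq:car1}
\|mh\|_\tau\le2\|Dh\|_\tau\qquad\text{for }h\in H^1_0(\omega_r).
\end{equation}
Since $\nabla(e^{\tau\ell}h)$ and $D(e^{\tau\ell}h)$ have the same $L^2$ norm, it follows that
\begin{equation}\label{eq:car2}
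\|\nabla h\|_\tau\le\|Dh\|_\tau+4\tau\|h\|_\tau\le9\,\frac{m_0}{\Lambda}\|Dh\|_\tau .
\end{equation}
Now let $z,\psi\in H^2_0(\omega_r)$ be real. We apply \eqref{eq:car1} to $\psi$, $\overline D\psi$ and $\overline Dz_j$, and \eqref{eq:car2} to $h=(2\mu_1+\mu_2)\Div z+\mathrm i\mu_1\curl z$. The last function satisfies $|Dh|=|Lz|$ and $|\Delta z|\le c|\nabla h|$. We obtain
\begin{equation}\label{eq:car3}
\begin{aligned}
I_1&:=\|m\nabla z\|_\tau\le c\,\frac{m_0}{\Lambda}\|Lz\|_\tau,\\
I_2&:=\|m\nabla\psi\|_\tau+m_0\|m\psi\|_\tau\le c\|\Delta\psi\|_\tau .
\end{aligned}
\end{equation}

\emph{Part 2: Absorption.}
Multiply the given $z$ and $\psi$ by a cutoff function that is supported in $\{|x|<r\}$ and equals one for $|x|\le r/2$. The products lie in $H^2_0(\omega_r)$. They satisfy \eqref{eq:ineq} with an additional term $F$ that is supported in $\{|x|\ge r/2\}$ and belongs to $L^2$ by Hardy's inequality. On this support, $\ell\le-2\nu$ for some $\nu>0$. From \eqref{eq:car3}, we get
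\[
I_1\le\frac c\Lambda\big(I_1+\sqrt{m_0}\,I_2+m_0\|F\|_\tau\big),\qquad
I_2\le c\Big(\frac{I_1}{\sqrt{m_0}}+\frac{I_2}{m_0}+\|F\|_\tau\Big).
\]
For a sufficiently large fixed $\Lambda$, these inequalities imply
\[
I_1+I_2\le c\,m_0\|F\|_\tau\le c\,m_0e^{-2\nu\tau}\|F\|_{L^2}.
\]
Letting $\tau\to\infty$ shows that $\nabla z$ and $\psi$ vanish where $\ell>-\nu$. Since $z=0$ on $\Gamma$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:A5}
At every feasible pair and for every $\lambda\in\Lambda_0\setminus\{0\}$, the form $\langle\lambda,G''_{xx}[\cdot,\cdot]\rangle$ has infinite rank on $N$. In particular, \ref{A5} holds.
\end{lemma}
\begin{proof}
Let $j$ be the last index with $(z^j,\psi^j)\ne0$. We omit it from the notation where possible. By symmetry, $\mathcal N(A_j)\subseteq\mathcal N(A_j^*)$, and equality holds because the index is zero. Thus \eqref{eq:adj} gives
\[
(z,\psi)\in V_s,\qquad A_j(z,\psi)=0,\qquad z=0\text{ on }\Gamma_N .
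\]
Let $\Gamma\subseteq\Gamma_N$ be a smooth open arc, $x_0\in\Gamma$, and let $\delta$ be the distance to $\Gamma$.

\emph{Part 1: Regularity of the state.}
We claim that, near $x_0$,
\begin{equation}\label{eq:reg}
\nabla u\in L^4,\qquad\nabla\varphi\in L^\infty,\qquad|\nabla u|\le c\,\delta^{-1/2}.
\end{equation}
Take a smooth subdomain that coincides with $\Omega$ near $x_0$. Since $g(\varphi)$ is H\"older continuous, the traction problem for $-\Div g(\varphi)\C e(\cdot)+1$ on it defines an isomorphism $W^{1,t}\to(W^{1,t'})^*$ for all $t\in(1,\infty)$. For a cutoff function $\zeta$ supported near $x_0$, the product $\zeta u$ solves this problem. Its data are the traction $\zeta q$ and terms that belong to $(W^{1,t'})^*$ for every $t$. By the trace theorem, tractions in $L^t$ produce gradients in $L^{2t}$ for $1<t<\infty$. Real interpolation \cite{BL} shows that $\nabla u$ lies in the Lorentz space $L^{4,2}\subseteq L^4$ near $x_0$.

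Consequently, $\Delta\varphi\in L^{2,1}$ there. The gradient of the Neumann function is bounded by $c|x-y|^{-1}$, which lies in the dual space $L^{2,\infty}$. Hence $\nabla\varphi$ is bounded near $x_0$. The interior gradient estimate for systems with Lipschitz coefficients, on discs of radius $\delta/2$, now gives $|\nabla u|\le c\delta^{-1/2}\|\nabla u\|_{L^4}+c\delta\|b\|_{L^\infty}$. This proves \eqref{eq:reg}. The same argument shows that $\nabla u$ and $\nabla\varphi$ are locally bounded in $\Omega$.

\emph{Part 2: $\psi$ does not vanish identically on $\Gamma$.}
Suppose that it does. With $\sigma:=g\C e(u)$ and $\theta:=g'\psi/g$, the equation $A_j(z,\psi)=0$ implies
\begin{align*}
gLz&=-\C e(z)\nabla\big(g(\varphi)\big)-\sigma\nabla\theta+\theta b,\\
G_c\varepsilon\Delta\psi&=c_j\psi+g'\C e(u):e(z),
\end{align*}
and $\partial_n\psi=0$ on $\Gamma$. By \eqref{eq:reg}, the inequalities \eqref{eq:ineq} hold near $x_0$. Moreover, $\Delta\psi\in L^{4/3}$ there. Elliptic regularity gives successively $\psi\in W^{2,4/3}\subseteq W^{1,4}$, $z\in H^2$ and $\psi\in H^2$, up to $\Gamma$.

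For test functions $v$ supported near $x_0$, we have $\theta v=0$ on $\Gamma_N$. So \eqref{eq:elast} gives $(\theta\sigma,e(v))=(\theta b-\sigma\nabla\theta,v)$, with no boundary term. The natural boundary condition for $z$ is therefore $\C e(z)n=0$. Together with $z=0$ on $\Gamma$ and the positivity of $\C$, this yields $\nabla z=0$ on $\Gamma$ near $x_0$. By Lemma~\ref{lem:ucp}, $(z,\psi)$ vanishes on an open subset of $\Omega$.

Since $(z,\psi)\ne0$ and $\Omega$ is connected, there is a closed disc in $\Omega$ on which $(z,\psi)$ vanishes and whose boundary meets the support of $(z,\psi)$. Lemma~\ref{lem:ucp}, applied on the outer side of this circle, gives a contradiction.

\emph{Part 3: Positivity of the phase field.}
We test \eqref{eq:phase} with $1/(\varphi+t)$, $t\in(0,1)$, and use $\beta(\varphi-\varphi^{j-1})\le(\gamma+\eta)\varphi$. This gives
\[
G_c\varepsilon\int_\Omega|\nabla\log(\varphi+t)|^2+\frac{G_c}\varepsilon\int_\Omega\frac1{\varphi+t}\le c
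\]
uniformly in $t$. The traces of $\log(\varphi+t)$ are thus bounded in $L^2$, and $\varphi>0$ almost everywhere on $\Gamma$. By Part 2, the continuous function $g'(\varphi)\psi$ is nonzero at some point of $\Gamma$. After a change of the sign of $\lambda$, there is an arc $\Gamma_0\subseteq\Gamma$ such that $g'(\varphi)\psi\ge c>0$ in a neighborhood $O$ of $\overline{\Gamma_0}$.

\emph{Part 4: Oscillating controls.}
Let $N_0$ consist of all $d\in N$ whose components with $i<j$ vanish and for which $r^j$ is supported in $\Gamma_0$. Since the system \eqref{eq:lin} for $i\ge j$ is Fredholm in the states, $r^j$ can be prescribed in a subspace of finite codimension of $L^2(\Gamma_0;\R^2)$. We can therefore choose $d_n\in N_0$ whose components $(v_n,\chi_n)$ with index $j$ are orthonormal in $H^1$. They tend to zero weakly in $H^1$ and strongly in $L^t$ for all $t<\infty$.

We have $A_j(v_n,\chi_n)=(r_n,0)$ and $e(u)\in L^s$ with $s>2$. Testing with $(0,\chi_n)$ shows that $\chi_n\to0$ in $H^1$. By Korn's inequality, $\|e(v_n)\|_{L^2}$ stays away from zero. Testing with $(\zeta^2v_n,0)$, where $\zeta=0$ on $\Gamma_0$ and $\zeta=1$ outside $O$, shows that $e(v_n)\to0$ in $L^2(\Omega\setminus O)$.

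On $N_0$, only step $j$ contributes to $Q:=\langle\lambda,G''_{xx}[\cdot,\cdot]\rangle$, and
\begin{align*}
Q(d,d)=\int_\Omega{}&g'\psi\,W(v)+2\chi\,\C e(v):\big(g'e(z)+g''\psi e(u)\big)\\
&+\chi^2\big(g''\C e(u):e(z)+\beta''(\varphi-\varphi^{j-1})\psi\big).
\end{align*}
For $d=d_n$, all terms containing $\chi_n$ tend to zero. Hence $\liminf Q(d_n,d_n)>0$. If $Q$ had finite rank on $N_0$, it would be a finite sum $Q(d,d)=\sum_l\pm Q(d,\bar d_l)^2$ with $\bar d_l\in N_0$. Since $Q$ is continuous with respect to the $H^1$ norm of $(v,\chi)$, weak convergence would give $Q(d_n,d_n)\to0$, a contradiction.
\end{proof}

Lemmas~\ref{lem:A4} and~\ref{lem:A5} verify all hypotheses of Theorem~\ref{thm:main}, and we arrive at the following result.

\begin{theorem}\label{thm:fracture}
Consider the fracture control problem in case \ref{caseI} or \ref{caseII}.
\begin{enumerate}[label=\textnormal{(F\arabic*)}]
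\item For each target $u_d$ and all parameters outside a thin Gaussian null set, every local minimizer has a multiplier.
\item For all pairs of parameter and target outside a meager Gaussian null set, every local minimizer satisfies \eqref{RCQ} and \eqref{SOSC}, and \eqref{eq:ssqp} converges locally quadratically to the minimizer and its unique multiplier.
\end{enumerate}
\end{theorem}

Neither $\eta$ nor $\alpha$ has to be large. Finally, we show that exceptional data do occur.

\begin{proposition}\label{prop:failure}
Let $\Omega$ be the unit disc, $M=1$, $\varphi^0=1$ and $\eta\ge0$, and let $\kappa$ be small. There are $b\in L^\infty(\Omega;\R^2)$ and $u_d$ such that, for all small $\alpha>0$, the fracture control problem has a unique global minimizer, and this minimizer has no multiplier.
\end{proposition}
\begin{proof}
Put $\xi:=2g^2/g'$ and $\Sigma(t):=(G_c/\varepsilon+\eta)(1-t)\xi(t)$. For $\kappa=0$, the function $\Sigma$ has a nondegenerate maximum at $3/4$. For small $\kappa$, it thus has a strict local maximum at a nearby point $\varphi_*$, where $(1-\varphi_*)\xi'(\varphi_*)=\xi(\varphi_*)>0$.

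\emph{Part 1: A feasible point.}
With $r=|x|$ and $t=r^2$, the field $u=(1-t)^2x+a(r)x^\perp$ has
\begin{gather*}
W(u)=W_0(t)+\mu_1r^2a'(r)^2,\\
W_0(t):=4(1-t)^2\big((\mu_1+\mu_2)(1-3t)^2+4\mu_1t^2\big).
\end{gather*}
We have $W_0(t)/W_0(0)\le(1-t)^2(1-6t+13t^2)<1$ on $(0,1]$. Indeed, the last factor is at most one for $t\le6/13$, and the product is at most $13/16$ for $t\ge1/6$. Since $W_0'(0)<0$, the polynomial $(W_0(0)-W_0(t))/t$ is positive on $[0,1]$. We set $\mu_1a'(r)^2$ equal to it and choose $a(1)=0$. Then $u\in W^{2,\infty}$ vanishes on $\partial\Omega$, and $W(u)$ is constant.

Let $u_*$ be the positive multiple of $u$ with $g(\varphi_*)^2W(u_*)=\Sigma(\varphi_*)$. Put
\[
\sigma_*:=g(\varphi_*)\C e(u_*),\qquad b:=-\Div\sigma_*,\qquad q_*:=\sigma_*n,\qquad u_d:=u_* .
\]
Then $x_*:=(q_*,u_*,\varphi_*)$ is feasible, and $q_*\ne0$ because $a'(1)\ne0$.

\emph{Part 2: Optimality.}
Let $(q,u,\varphi)$ be feasible with $\varphi$ uniformly close to $\varphi_*$, and let $\sigma:=g(\varphi)\C e(u)$. Since $u_*$ vanishes on $\partial\Omega$, \eqref{eq:elast} gives $(\sigma-\sigma_*,\C^{-1}\sigma_*)=0$. Testing \eqref{eq:phase} with $\xi(\varphi)$, we therefore find
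\[
G_c\varepsilon\int_\Omega\xi'(\varphi)|\nabla\varphi|^2+\big(\sigma-\sigma_*,\C^{-1}(\sigma-\sigma_*)\big)=\int_\Omega\big(\Sigma(\varphi)-\Sigma(\varphi_*)\big).
\]
The left-hand side is nonnegative, and the integrand on the right is negative wherever $\varphi\ne\varphi_*$. Hence $(q,u,\varphi)=x_*$.

Suppose that, for a sequence $\alpha_n\to0$, there are feasible points $x_n\ne x_*$ whose cost does not exceed that of $x_*$. Then $q_n$ is bounded and $u_n\to u_*$ in $L^2$. The states are bounded in $V_s$. Along a subsequence, $q_n$ converges weakly and $\varphi_n$ uniformly, so $u_n\to u_*$ in $H^1$ by \eqref{eq:elast}. Since \eqref{eq:phase} determines the phase field from the displacement, $\varphi_n\to\varphi_*$. This forces $x_n=x_*$ for large $n$, a contradiction.

\emph{Part 3: Absence of a multiplier.}
The identity $\Sigma'(\varphi_*)=0$ is equivalent to $c_1=(g')^2W(u_*)/g$. With $\tilde e:=e(v)+(g'/g)\chi e(u_*)$, it follows that
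\[
\langle A_1(v,\chi),(v,\chi)\rangle=(g\C\tilde e,\tilde e)+G_c\varepsilon\|\nabla\chi\|_{L^2}^2 .
\]
Thus $\mathcal N(A_1^*)=\mathcal N(A_1)$ is spanned by $(-(g'/g)u_*,1)$, whose first component vanishes on $\Gamma_N$. So $A_1(v,\chi)=(q_*,0)$ has a solution. The direction $d=(q_*,v,\chi)$ lies in $N$, and $f'_xd=\alpha\|q_*\|^2_{L^2(\Gamma_N)}\ne0$. Hence no multiplier exists.
\end{proof}

\begin{remark}
The last construction relies on a volume force. We do not know whether a minimizer without a multiplier can occur for $b=0$.
\end{remark}

\end{document}
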